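\documentclass[aps,pre,onecolumn,showpacs]{revtex4}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Qdet}{\operatorname{Qdet}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{A Half-Line of Universal Spectral Correlations in Circular Crossover Ensembles of Pfaffian Form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kumar and Pandey found that the orthogonal-unitary and symplectic-unitary crossovers share one form of eigenvalue density, a Vandermonde determinant times a Pfaffian, and that their unfolded correlations do not depend on the initial level density. We determine which limits this form can produce on the circle, when the kernel of the Pfaffian is translation invariant, is independent of the dimension $N$, and gives a nonnegative density for every even $N$. There is a half-line of distinct crossovers, labelled by a real index $\nu\ge-1$, with the orthogonal and symplectic cases at $\nu=1$ and $\nu=-1$. Each is universal over smooth, strictly positive initial level densities, with the usual transition parameter. Conversely, if the two-level function for uniform density converges, its limit belongs to this family or is the unitary one. For $-1<\nu<2$ the initial two-level function behaves as $r^\nu$ at small separation $r$, although the number variance keeps its orthogonal leading term. No limit has stronger level repulsion than the unitary ensemble.
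\end{abstract}

\pacs{05.45.Mt, 02.10.Yn, 02.50.$-$r}
\maketitle

When time reversal invariance is weakly broken in a chaotic quantum system, its level statistics move from those of the orthogonal ensemble (OE) or the symplectic ensemble (SE) to those of the unitary ensemble (UE). Both crossovers are described by Dyson's Brownian motion \cite{Dyson}. They were solved by Pandey and Mehta for the Gaussian ensembles \cite{PM} and by Pandey and Shukla for the circular ones \cite{PS}; see \cite{FNH} for the spectral edges. Kumar and Pandey \cite{KP} placed them in one framework, in which the joint-probability density (jpd) of the eigenvalues is a product of a Vandermonde determinant, one-body weights, and the Pfaffian of an antisymmetric kernel. By a formal large-$N$ calculation they found that the initial level density enters only through the unfolding and a rescaled transition parameter $\lambda$, and they remarked that this extends to the circle. Rigorous universality is known for the OE and SE with general weights on the line \cite{DG}, and for the gap and edge statistics of the OE-UE crossover of Wigner matrices \cite{EZ}.

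In this work we ask how far the framework of \cite{KP} reaches. Two initial kernels are used there, the sign function and the derivative of the delta function. The algebra works for any antisymmetric kernel, but the jpd must be nonnegative, and the local statistics need not have a limit. Other solvable interpolations between the classical ensembles are known. The two-charge plasma \cite{For,SS} corresponds to a sum of the two kernels, and gives new statistics when its fugacity is scaled with the level density. The $\beta$-ensembles \cite{DE,For} have any repulsion exponent $\beta>0$, but the same $\beta$ fixes the long-range rigidity, and determinantal or Pfaffian kernels are known only for $\beta=1,2,4$.

We answer the question for circular ensembles with a fixed translation invariant kernel whose Pfaffian gives a nonnegative jpd in every even dimension. We construct a half-line of crossovers that contains the two of \cite{KP}, and prove that each is universal over smooth positive level densities. We then prove that, for uniform density, the only other possible limit is the UE. The converse assumes no regularity of the kernel, because positivity alone forces a monotonicity of its Fourier coefficients. Three members of the family are classical: the OE, the SE, and the superposition of two UE. As far as we know, the remaining members and the classification are new.

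We consider $N=2n$ eigenangles $x_j$. The indices $m,m'$ always run over $\mathbb{Z}+\frac12$. One-body operators act on functions with $f(x+2\pi)=-f(x)$, which have the orthonormal basis $e_m=e^{imx}/\sqrt{2\pi}$. A kernel is a distribution
\begin{equation}
G(x)=\frac1\pi\sum_{m>0}g(m)\sin mx ,
\end{equation}
where $g$ is real, odd, of at most polynomial growth, and independent of $N$. The operator $\G$ with kernel $\G(x,y)=G(y-x)$ satisfies $\G e_m=ig(m)e_m$. Let $\Delta_N=\prod_{j<k}\sin\frac12(x_k-x_j)$, which is a constant multiple of $\det[e_m(x_k)]_{|m|<n}$. We call $G$ \textit{admissible} if $\Delta_N\Pf[G(x_k-x_j)]$ is a nonzero nonnegative measure for every even $N$. The OE has $g(m)=1/m$, and the doubly degenerate SE has $g(m)=m$, that is, $G=-\delta'$. We say that $G$ has \textit{index} $\nu\in(-\infty,\infty]$ if
\begin{equation}
g(m')/g(m)\to k^{-\nu}\quad\text{whenever } m\to\infty,\ m'/m\to k\in(1,\infty),
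\end{equation}
with $k^{-\infty}=0$. For finite $\nu$ this is regular variation in the sense of Karamata \cite{BGT}.

Let $\rho(x)=\sum_{j\in\mathbb{Z}}\rho_je^{ijx}$ be any strictly positive $C^\infty$ function with $\rho_0=1$. The weight that produces the level density $N\rho/2\pi$ is $w(x)=\exp(n\sum_{j\ne0}\rho_je^{ijx}/|j|)$. The circular version of the jpd of \cite{KP} at time $\tau\ge0$ is
\begin{equation}
\label{jpd}
\mathcal{P}(\tau)\propto\Delta_N\,\Pf\big[(Tw\G wT)(x_j,x_k)\big],\qquad T=e^{(\tau/2)\partial^2}.
\end{equation}
Thus $\mathcal{P}(0)\propto\Delta_N\Pf[G(x_k-x_j)]\prod_jw(x_j)$. The jpd (\ref{jpd}) is its image under Dyson's Brownian motion, whose transition density from $y$ to $x$ is a positive constant times $\Delta_N(x)\det[T(x_j,y_k)]/\Delta_N(y)$. This density is smooth and nonnegative \cite{HW}.

Let $R_p$ be the $p$-level correlation function of (\ref{jpd}). We fix a point $x_0$ and a number $\lambda\ge0$, and unfold as in \cite{KP}:
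\begin{equation}
\label{unf}
\bar R=\frac{N\rho(x_0)}{2\pi},\qquad \lambda=\sqrt{\tau/2}\,\bar R,\qquad
\boldsymbol{R}_p^{(N)}(r_1,\dots,r_p)=\bar R^{-p}R_p\Big(x_0+\frac{r_1}{\bar R},\dots,x_0+\frac{r_p}{\bar R};\tau\Big).
\end{equation}
Convergence of correlation functions means vague convergence of measures as $N\to\infty$ through the even integers. The limits are quaternion determinants,
\begin{equation}
\label{lim}
\boldsymbol{R}_p=\Qdet\begin{bmatrix}S(r_j-r_k)&A_\nu(r_j-r_k;\lambda)\\ B_\nu(r_j-r_k;\lambda)&S(r_j-r_k)\end{bmatrix}_{j,k=1,\dots,p},\qquad S(r)=\frac{\sin\pi r}{\pi r},
\end{equation}
\begin{equation}
\label{AB}
A_\nu(r;\lambda)=-\frac1\pi\int_0^\pi k^{\nu}\sin kr\;e^{2\lambda^2k^2}dk,\qquad
B_\nu(r;\lambda)=-\frac1\pi\int_\pi^\infty k^{-\nu}\sin kr\;e^{-2\lambda^2k^2}dk .
\end{equation}
For $\lambda=0$ the last integral is a distribution. This causes no difficulty: when the Qdet is expanded as a Pfaffian, each variable occurs in at most one factor $B$ of any term. Our results are the following.

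(I) \textit{For every real $\nu\ge-1$ the kernel with $g(m)=m^{-\nu}$, $m>0$, is admissible. For $-1<\nu<2$ the principal-value kernel}
\begin{equation}
\label{Gnu}
G_\nu(x)=\sgn\big(\sin\tfrac x2\big)\,\big|\sin\tfrac x2\big|^{\nu-1}
\end{equation}
\textit{is also admissible and has index $\nu$.}

(II) \textit{Let $G$ be admissible with finite index $\nu$. For every smooth positive $\rho$ and all $x_0$, $\lambda\ge0$ and $p$, the functions $\boldsymbol{R}_p^{(N)}$ converge to (\ref{lim}). For $\lambda>0$ the convergence is locally uniform.}

(III) \textit{Let $G$ be admissible, let $\rho=1$, and suppose that $\boldsymbol{R}_2^{(N)}$ converges for one value of $\lambda\ge0$. Then $G$ has an index $\nu\in[-1,\infty]$. If $\nu$ is finite, (II) applies. If $\nu=\infty$, then for $\rho=1$ and every $\lambda$ all $\boldsymbol{R}_p^{(N)}$ converge to the UE functions $\det[S(r_j-r_k)]$.}

The proofs use three standard identities. The first is de Bruijn's formula \cite{dB}, for an even number $N$ of functions $\phi_j$:
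\begin{equation}
\label{dB}
\Pf\Big[\iint\phi_j(x)\G(x,y)\phi_k(y)\,dx\,dy\Big]=\frac1{N!}\int\det[\phi_j(x_k)]\,\Pf[\G(x_j,x_k)]\,d^Nx .
\end{equation}
The second holds for antisymmetric matrices $X,Y$ \cite{Stem,Rains}:
\begin{equation}
\label{minor}
\det(1-zXY)=\Big(\sum_{I}z^{|I|/2}\Pf X_I\,\Pf Y_I\Big)^2 .
\end{equation}
Here $I$ runs over the index sets of even size, and the empty set contributes $1$. The third is the finite-$N$ formula for the correlations \cite{KP,Rains,For}. Let $\mathcal{T}$ be the span of the $e_m$ with $|m|<n$, and let $P$ be the orthogonal projection onto $w\mathcal{T}$. Put $Q=P(P\G P)^{-1}P$, with the inverse taken on $w\mathcal{T}$; it exists for admissible $G$ by (\ref{dB}). Then
\begin{equation}
\label{fin}
R_p=\Qdet\begin{bmatrix}S_N(x_j,x_k)&A_N(x_j,x_k)\\ B_N(x_j,x_k)&S_N(x_k,x_j)\end{bmatrix},\qquad
S_N=Q\G,\quad A_N=-Q,\quad B_N=\G-\G Q\G
\end{equation}
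at $\tau=0$. For $\tau>0$ the three kernels are replaced, respectively, by
\begin{equation}
\label{evol}
T^{-1}(w^{-1}S_Nw)T,\qquad T^{-1}(w^{-1}A_Nw^{-1})T^{-1},\qquad T(wB_Nw)T .
\end{equation}
These are the one-body evolution formulas of \cite{KP}. For singular $G$, (\ref{dB}), (\ref{fin}) and (\ref{evol}) follow by smoothing $G$ at fixed $N$.

We begin with the proof of (I). The idea is to create Kramers pairs at all times of the Brownian motion, whereas the SE-UE crossover creates them only at the start. It is in the spirit of Stembridge's description of Pfaffians by nonintersecting paths \cite{Stem}. Let $\mathcal{C}$ be the set of kernels for which $\Delta_N\Pf[G(x_k-x_j)]\ge0$ for all even $N$. It contains $0$ and is closed under limits of distributions. By (\ref{dB}) the total mass is $c_N\prod_{0<m<n}g(m)$, and the OE shows that $c_N>0$. Hence $G\in\mathcal{C}$ is admissible exactly when $g(m)>0$ for all $m>0$.

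The set $\mathcal{C}$ is preserved by the two operations
\begin{equation}
\label{ops}
g(m)\mapsto e^{-um^2}g(m),\qquad g(m)\mapsto g(m)+um\qquad(u\ge0).
\end{equation}
The first is the Brownian motion with $w=1$. For the second, expand the Pfaffian of $G-u\delta'$ according to the pairs that carry a factor $-u\delta'$. After the variables are relabelled, the signs being absorbed by $\Delta_N$, every term has the form
\[
\Delta_N\,\Pf[G(x_k-x_j)]_{j,k\le2p}\prod_{j>p}\big[-u\delta'(x_{2j}-x_{2j-1})\big].
\]
Now $-\sin(x/2)\delta'(x)=\delta(x)/2$. On the support of these delta functions, the remaining factors of $\Delta_N/\Delta_{2p}$ form a square. So every term is nonnegative.

Alternating the two operations, we see that all finite sums $\sum_jc_j\,me^{-u_jm^2}$ with $c_j,u_j\ge0$ belong to $\mathcal{C}$. This includes $g(m)=m$. Passing to limits, it includes also
\begin{equation}
\label{mix}
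m^{-\nu}=\frac1{\Gamma(\kappa)}\int_0^\infty me^{-um^2}u^{\kappa-1}du,\qquad\kappa=\frac{\nu+1}2>0 .
\end{equation}

Next let $-1<\nu<2$. Poisson summation gives
\[
\sum_{m>0}me^{-um^2}\sin mx=\frac{\sqrt\pi}{4u^{3/2}}\sum_{l\in\mathbb{Z}}(-1)^l(x+2\pi l)\,e^{-(x+2\pi l)^2/4u}.
\]
The kernel of (\ref{mix}) is therefore smooth on $(0,2\pi)$. As $x\downarrow0$, the part with $l=0$ and $u<1$ is asymptotic to a positive multiple of $x^{\nu-1}$, and the rest is $O(x)$. Putting $x_j=\varepsilon\xi_j$ and letting $\varepsilon\downarrow0$, we obtain
\begin{equation}
\label{line}
\Pf\big[\sgn(\xi_k-\xi_j)|\xi_k-\xi_j|^{\nu-1}\big]\ge0\qquad(\xi_1<\dots<\xi_N).
\end{equation}
For $\nu\le1$ this inequality is already contained in Johnson's theorem on nonincreasing convex kernels \cite{John}. Now take $\xi_j=\tan(x_j/2)$ with $|x_j|<\pi$. Since $\sin\frac12(x_k-x_j)=(\xi_k-\xi_j)\cos\frac12x_j\cos\frac12x_k$, the Pfaffian of $G_\nu$ is a positive multiple of (\ref{line}). Its product with $\Delta_N$ is an integrable function, so $G_\nu\in\mathcal{C}$. Cauchy's beta integral gives the coefficients
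\begin{equation}
g(m)=2^{2-\nu}\,\Gamma(\nu)\sin\frac{\pi\nu}2\;\frac{\Gamma(m+\frac{1-\nu}2)}{\Gamma(m+\frac{1+\nu}2)} ,
\end{equation}
where $\Gamma(\nu)\sin(\pi\nu/2)$ means $\pi/2$ at $\nu=0$. They are positive and have index $\nu$. This proves (I).

We now derive the consequence of positivity on which (II) and (III) rest. \textit{For every admissible kernel,}
\begin{equation}
\label{mono}
g(m)/m^2\ \text{\textit{is nonincreasing for }}m>0 .
\end{equation}
By the first operation in (\ref{ops}), with $u\downarrow0$, we may assume that $G$ is smooth. Fix $m>0$ and put $m'=m+1$. Let $M=m+m'$, which is an even integer, and let $h=2\pi/M$ and $\omega=mh\in(0,\pi)$. We test $\G$ on the hypocycloid
\[
c(x)=m'e^{imx}+me^{-im'x}=e^{imx}\big(m'+me^{-iMx}\big).
\]
It does not vanish, it satisfies $c(x+h)=e^{i\omega}c(x)$, and $\operatorname{Im}(\bar c\,dc/dx)=mm'(1-\cos Mx)\ge0$. As the last bracket has positive real part, $\arg c$ increases from $j\omega$ to $(j+1)\omega$ on the cell $jh\le x\le(j+1)h$. On this cell we can therefore write $c=a_0e^{ij\omega}+a_1e^{i(j+1)\omega}$, where $a_0,a_1\ge0$ have period $h$ and $a_1/a_0$ is nondecreasing within the cell.

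Let $v_0,\dots,v_{M-1}$ be the standard basis of $\mathbb{R}^M$, extended by $v_{j+M}=-v_j$. Define $\Phi(x)=a_0(x)v_j+a_1(x)v_{j+1}$ on the $j$th cell. For $0\le x_1<\dots<x_{2p}<2\pi$, consider the exterior product $\Phi(x_1)\wedge\dots\wedge\Phi(x_{2p})$. Two points in one cell contribute a nonnegative multiple of $v_j\wedge v_{j+1}$, and three or more contribute zero. The product is thus a nonnegative combination of terms $v_{j_1}\wedge\dots\wedge v_{j_{2p}}$ with $0\le j_1<\dots<j_{2p}\le M$. A last factor $v_M=-v_0$ can be moved to the front as $+v_0$, since it passes an odd number of factors. Hence all $2p\times2p$ minors of $[\Phi(x_1),\dots,\Phi(x_{2p})]$ are nonnegative. By (\ref{dB}), the antisymmetric matrix
\[
X=\int_0^{2\pi}\!\!\int_0^{2\pi}\Phi(x)\,G(y-x)\,\Phi(y)^{\mathsf T}dx\,dy
\]
has $\Pf X_I\ge0$ for every $I$.

Let $Y=[\sgn(k-j)]$, so that $\Pf Y_I=1$. Both $X$ and $Y$ commute with the shift $v_j\mapsto v_{j+1}$, whose spectrum is simple. Since $e^{iM\omega}=-1$, the vector $\zeta=\sum_{j=0}^{M-1}e^{ij\omega}v_j$ is an eigenvector of the shift. Thus $X\zeta=i\mu\zeta$ with $\mu$ real, and a geometric sum gives $Y\zeta=i\cot(\omega/2)\zeta$. By (\ref{minor}), $1-zXY$ is invertible for all $z\ge0$. It has the eigenvalue $1+z\mu\cot(\omega/2)$, so $\mu\ge0$. On the other hand $\Phi^{\mathsf T}\zeta=c$, and hence
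\[
iM\mu=\zeta^\dagger X\zeta=\langle c,\G c\rangle=2\pi i\,\big[m'^2g(m)-m^2g(m')\big].
\]
This proves (\ref{mono}).

We extend $g$ to an odd function of a real variable by $g(k)=k^2g(m)/m^2$ for $0\le m-\frac12\le k<m+\frac12$. Then $g(k)/k^2$ is nonincreasing on $(0,\infty)$. We write $\gamma_n(k)=g(nk)/g(n)$. The case $N=2$ says that $\sin(x/2)G(x)\ge0$, and $|\sin mx|\le2m|\sin(x/2)|$ then gives $g(m)\le2m\,g(\frac12)$. The index of an admissible kernel, when it exists, is therefore at least $-1$. In that case $g(2k)\le2^{3/2}g(k)$ for large $k$. Together with (\ref{mono}) this yields
\begin{equation}
\label{potter}
\gamma_n(k)\le Ck^{3/2}\quad(k\ge1),\qquad 1/\gamma_n(k)\le Ck^{-3/2}\quad\big(\tfrac1{2n}\le k\le1\big).
\end{equation}
Here and below $C$ denotes constants independent of $n$.

We turn to the proof of (II), and treat $\tau=0$ first. We may take $x_0=0$ and divide $\G$ by $g(n)$, so that $\G e_m=i\gamma_n(m/n)e_m$. As the index is finite, $\gamma_n(k)\to\gamma(k)=\sgn(k)|k|^{-\nu}$ locally uniformly for $k\ne0$, and $1/g(n)$ grows at most polynomially. Let
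\[
\Omega(x)=2\sum_{j>0}\frac{\rho_j}{j}\,(e^{ijx}-1),\qquad U(x)=e^{in[x+\operatorname{Im}\Omega(x)]}.
\]
After multiplying $w$ by a constant we have $w=|e^{n\Omega}|$. The phase of $U$ has derivative $n\rho$. Let $H_\pm$ be the closed span of the $e_m$ with $\pm m>0$. Multiplication by $e^{-n\Omega}$ maps $H_+$ onto itself, so
\begin{equation}
(w\mathcal{T})^\perp=w^{-1}e^{inx}H_++w^{-1}e^{-inx}H_-=UH_++\bar UH_- .
\end{equation}
We denote by $E_+$ and $E_-$ the orthogonal projections onto $UH_+$ and $\bar UH_-$.

The first step is to split off the low and high frequencies, on which $\G$ or its inverse may be large. Fix $0<a<\min\rho$ and $b>\max\rho$. We write $O(s^{-\infty})$ for a quantity that is $O(s^{-L})$ for every $L$, and call an operator \textit{negligible} if its norm is $O(n^{-\infty})$. By repeated integration by parts, the $j$th Fourier coefficient of $U$ is $O((n+|j|)^{-\infty})$ for $j\notin(an,bn)$. Consequently
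\begin{equation}
\label{loc}
\|E_\pm e_m\|=O\big((n+|m|)^{-\infty}\big)\quad(\pm m\le an),\qquad
\|(1-E_\pm)e_m\|=O\big((n+|m|)^{-\infty}\big)\quad(\pm m\ge bn).
\end{equation}
In particular $E_+E_-$ is negligible, and so $P=1-E_+-E_-$ up to a negligible operator. Also $\|Pe_m\|=O((n+|m|)^{-\infty})$ for $|m|\ge bn$, because $P\le1-E_\pm$.

Let $\Pi_<$, $\Pi_\pm$ and $\Pi_>$ project onto the bands $|m|<an$, $an\le\pm m\le bn$ and $|m|>bn$. By (\ref{loc}), up to negligible errors $P$ is block diagonal for these four bands, equals $1$ on the first, and equals $0$ on the last. Its two middle blocks are self-adjoint, and idempotent up to negligible errors. We replace them by their spectral projections $P_\pm\le\Pi_\pm$ for the interval $(\frac12,\infty)$. Then $P-(\Pi_<+P_++P_-)$ is negligible.

On the range of $\Pi_\pm$ the operator $\mp i\G$ lies between two positive constants. Hence
\[
Q_0=\sum_\pm P_\pm(P_\pm\G P_\pm)^{-1}P_\pm\qquad\text{and}\qquad \G_0=\G(\Pi_++\Pi_-)
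\]
are bounded uniformly in $n$. The norms of $\G\Pi_<$ and $\G^{-1}\Pi_<$ grow at most polynomially, and $P\G\Pi_>P$ is negligible. A Neumann series for $(P\G P+1-P)^{-1}$ now shows that $Q-\G^{-1}\Pi_<-Q_0$ is negligible. Since $Q=PQP$, the bound on $\|Pe_m\|$ shows that the $(m,m')$ entry of this difference is even $O((n+|m|+|m'|)^{-\infty})$. Therefore
\begin{equation}
\label{split}
S_N\simeq\Pi_<+Q_0\G_0,\qquad A_N\simeq-\G^{-1}\Pi_<-Q_0,\qquad B_N\simeq\G\Pi_>+\G_0-\G_0Q_0\G_0 ,
\end{equation}
where the omitted kernels and all their derivatives are uniformly $O(n^{-\infty})$.

The second step is to take local limits in (\ref{split}). For $f\in L^2(\mathbb{R})$ let $W_nf(x)=\sqrt n\,f(nx)$ on $|x|<\pi$. We say that a uniformly bounded sequence of operators $Z_n$ has \textit{symbol} $\chi$ if
\[
\|Z_nW_nf-W_n\chi(-i\partial)f\|\to0\quad\text{for all }f\in L^2(\mathbb{R}).
\]
Symbols add and multiply. Suppose that $Z_ne_m=\chi_n(m/n)e_m$, where off a finite set $\chi_n$ converges locally uniformly to a smooth $\chi$. Then $Z_n$ has symbol $\chi$: by density it suffices to take $\hat f$ smooth and compactly supported off that set, and to use Poisson summation. Thus $\G_0$ has symbol $i\gamma\,1_{a<|k|<b}$.

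Put $k_0=\rho(0)$. Since $U(r/n)\to e^{ik_0r}$, the projection $E_\pm$ has symbol $1_{\pm k>k_0}$. Hence $P_0=P_++P_-$ has symbol $\chi_0=1_{a<|k|<k_0}$. Given $f$, define $f_1$ by $\hat f_1=\chi_0\hat f/(i\gamma)$. Then $\G_0P_0W_nf_1=P_0W_nf+o(1)$. We apply $Q_0$ and use $Q_0\G_0P_0=P_0$ and $Q_0P_0=Q_0$. This gives $Q_0W_nf=W_nf_1+o(1)$, so $Q_0$ has symbol $\chi_0/(i\gamma)$.

To pass from symbols to kernels, write $\tilde Z(r,s)=n^{-1}Z(r/n,s/n)$. Choose $\eta$ with $\hat\eta\in C_c^\infty$ and $\hat\eta=1$ on $[-b,b]$, and let
\[
\eta_r(x)=\sqrt n\sum_{l\in\mathbb{Z}}(-1)^l\eta(nx+2\pi nl-r).
\]
If $Z_n$ has symbol $\chi$ and involves only the modes $|m|\le bn$, then $\tilde Z_n(r,s)=\langle\eta_r,Z_n\eta_s\rangle$. So $\tilde Z_n$ and each of its derivatives are uniformly bounded on $\mathbb{R}^2$. Moreover $\eta_r=W_n\eta(\cdot-r)+o(1)$, so that $\tilde Z_n(r,s)\to(2\pi)^{-1}\int\chi(k)e^{ik(r-s)}dk$ in $C^\infty_{\rm loc}$. This covers every term of (\ref{split}) except $-\G^{-1}\Pi_<$ and $\G\Pi_>$. Their rescaled kernels are
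\begin{equation}
\label{sums}
-\frac1{\pi n}\sum_{0<m<an}\frac{\sin[m(r-s)/n]}{\gamma_n(m/n)},\qquad
-\frac1{\pi n}\sum_{m>bn}\gamma_n(m/n)\sin[m(r-s)/n].
\end{equation}
By (\ref{potter}) and dominated convergence, the first sum converges in $C^\infty_{\rm loc}$ to the corresponding integral, and it is bounded by $C\int_0^\infty k^{-3/2}\min(1,k|r-s|)\,dk\le C|r-s|^{1/2}$. The second is $(1-\partial_r^2)^2$ applied to a uniformly bounded series that converges locally uniformly as $n\to\infty$.

Adding the terms, we find that $\tilde S_N$, $\tilde A_N$ and $\tilde B_N$ converge to the convolution kernels with Fourier transforms
\begin{equation}
\label{symb}
1_{|k|<k_0},\qquad -\frac{1_{|k|<k_0}}{i\gamma(k)},\qquad i\gamma(k)\,1_{|k|>k_0},
\end{equation}
the middle one being a principal value. The first two converge in $C^\infty_{\rm loc}$ and the third as a distribution. We have also shown that
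\begin{equation}
\label{bnd}
|\tilde S_N|\le C,\qquad|\tilde A_N|\le C(1+|r|)^{1/2}(1+|s|)^{1/2},\qquad\tilde B_N=b_1+(1-\partial_r^2)^2b_2,
\end{equation}
with $b_1,b_2$ uniformly bounded and locally uniformly convergent.

The Qdet in (\ref{fin}) is unchanged when $S,A,B$ are multiplied respectively by
\begin{equation}
\label{gauge}
d(r)/d(s),\qquad d(r)d(s),\qquad 1/[d(r)d(s)],
\end{equation}
for any nonvanishing $d$. Unfolding replaces $k_0$ by $\pi$ in (\ref{symb}), up to such factors with constant $d$. Hence $\boldsymbol{R}^{(N)}_p$ converges to (\ref{lim}) as a distribution, and also vaguely because it is nonnegative. This proves (II) for $\lambda=0$.

The third step is the evolution (\ref{evol}). Let $\lambda>0$ and $t=\tau n^2/2=\pi^2\lambda^2/k_0^2$. In the variable $r=nx$, the operator $T$ averages $f(r+\sqrt{2t}\,y)$ over a standard Gaussian $y$. On $\mathcal{T}$, its inverse averages $f(r+i\sqrt{2t}\,y)$. We therefore need bounds at complex points, which we get by the Bernstein--Walsh argument.

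Suppose that $f\in\mathcal{T}$ and $|(wf)(r/n)|\le(1+|r|)^{1/2}$ for real $r$. The function $e^{iz+n\Omega(z/n)}f(z/n)$ is bounded and holomorphic in the upper half-plane, and has modulus $|wf|$ on the real axis. By the Poisson formula it is at most $C(1+|z|)^{1/2}$. Since $|n\Omega(z/n)|\le C|z|$, we get $|f(z/n)|\le Ce^{C|z|}$. The lower half-plane follows by conjugation.

We apply this to (\ref{bnd}), one variable at a time. The rescaled kernels of $w^{-1}A_Nw^{-1}$ and $w^{-1}S_Nw$ are then bounded by $Ce^{C(|r|+|s|)}$, for complex $r,s$ in the first case and for complex $r$ and real $s$ in the second. On the real axis $w(r/n)\to e^{vr}$ in $C^\infty_{\rm loc}$, where $v=\operatorname{Re}\Omega'(0)$, and each derivative is bounded by $Ce^{C|r|}$. The three bracketed kernels in (\ref{evol}) thus converge to those of (\ref{symb}) multiplied by $e^{-v(r-s)}$, $e^{-v(r+s)}$ and $e^{v(r+s)}$. By Vitali's theorem the first two converge locally uniformly in the complex variables as well. Dominated convergence now lets us take the limit inside the Gaussian averages, locally uniformly in $r,s$. For the third kernel we first integrate by parts, using (\ref{bnd}).

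It remains to apply $e^{\mp t\partial_r^2}$ and $e^{\mp t\partial_s^2}$ to the exponentials in the limits. This multiplies the three transforms (\ref{symb}) by $1$, $e^{2tk^2}$ and $e^{-2tk^2}$. The other factors, which carry the drift caused by the weight, are exactly (\ref{gauge}) with $d(r)=e^{-vr-tv^2}$, and they drop out. Unfolding turns $t$ into $\lambda^2$ and gives (\ref{AB}). This proves (II).

The same step gives a Hermitian version. For $-1<\nu<2$, the substitution $\xi=\tan(x/2)$ maps the initial jpd with kernel (\ref{Gnu}) to a multiple of
\begin{equation}
\label{herm}
\prod_{j<k}(\xi_k-\xi_j)\;\Pf\big[\sgn(\xi_k-\xi_j)|\xi_k-\xi_j|^{\nu-1}\big]\prod_j\frac{w(2\arctan\xi_j)}{(1+\xi_j^2)^{(N+\nu)/2}} .
\end{equation}
\textit{The conclusion of (II) holds for the Gaussian Brownian motion of \cite{KP} started from (\ref{herm}), at any real $\xi_0$, with $\bar R=N\rho(2\arctan\xi_0)/[\pi(1+\xi_0^2)]$.}

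Indeed, for $\lambda=0$ this is a change of variables. For $\lambda>0$, the motion is the free Dyson motion up to time $(e^{2\tau}-1)/2\sim\tau$, followed by a dilation by $e^{-\tau}=1+O(n^{-2})$ that disappears on the scale $1/n$. The free motion obeys (\ref{evol}) on the line, with $\mathcal{T}$ replaced by the polynomials of degree less than $N$. The bracketed kernels are the circular ones multiplied by $(1+\xi^2)^{(N-1)/2}$ in each polynomial variable and by $2(1+\xi^2)^{-(N+1)/2}$ in each other variable. Put $\xi=\xi_0+r/n$. After a constant rescaling (\ref{gauge}), these factors converge to exponentials in $r$ and obey the same bounds as $w^{\mp1}$. The complex bound $Ce^{C|r|}$ follows from the circular one on the disc $|\xi-\xi_0|\le\frac12$. Outside the disc, a polynomial of degree less than $N$ exceeds its maximum on the disc by at most the factor $(2|\xi-\xi_0|)^N\le e^{C|r|}$. So the third step applies unchanged.

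We now prove (III). For $w=1$ the kernels (\ref{fin}) and (\ref{evol}) are diagonal in the basis $e_m$. With $g_\tau(m)=g(m)e^{-\tau m^2}$, they give the form factor
\begin{equation}
\label{ff}
K_N(j)=\frac1N\Big\langle\Big|\sum_le^{ijx_l}\Big|^2\Big\rangle=\frac jN+\frac1N\sum_{n-j<m<n}\frac{g_\tau(m+j)}{g_\tau(m)}\qquad(0<j\le n).
\end{equation}
Convergence of $\boldsymbol{R}_2^{(N)}$ bounds the second moment of the number of unfolded levels in a unit interval. By rotation invariance and the Cauchy--Schwarz inequality, the periodic measure $\boldsymbol{R}_2^{(N)}$ then has uniformly bounded mass on all unit squares. It therefore converges against Schwartz functions of $r_1-r_2$. By Poisson summation and (\ref{ff}), the limit
\begin{equation}
\label{I}
I(\chi)=\lim_{n\to\infty}\frac1{n^2}\sum_{0<m<n<m'}\chi\Big(\frac{m'-m}n\Big)\frac{g_\tau(m')}{g_\tau(m)}
\end{equation}
exists for every $\chi\in C_c^\infty(0,\frac12)$.

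By (\ref{mono}) and Helly's theorem, every subsequence of $\gamma_n$ has a further subsequence $\gamma_{n_i}$ that converges pointwise on $(0,\infty)$. In this part of the proof $\gamma$ denotes any such limit. It takes values in $[0,\infty]$, it has $\gamma(1)=1$, and $\gamma(k)/k^2$ is nonincreasing. Choose any $s$ with $0<\gamma(s)<\infty$, and evaluate (\ref{I}) along $n=\lfloor sn_i\rfloor$. The ratios in (\ref{I}) are bounded, by (\ref{mono}), and $\gamma$ is continuous outside a countable set. Bounded convergence gives $I(\chi)=\int\chi F$, where
\begin{equation}
\label{F}
F(q)=\int_{1-q}^1\frac{\gamma(sk+sq)}{\gamma(sk)}\;e^{-2\pi^2\lambda^2(2kq+q^2)}\,dk\qquad\big(0<q<\tfrac12\big).
\end{equation}
The numerator is finite and the denominator is nonzero, since $sk\le s\le sk+sq$. The function $F$ is continuous, being a convolution of bounded functions with compact support. Hence \textit{$F$ is the same for all choices of $\gamma$ and $s$.}

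Suppose first that some $\gamma$ is positive at a point $s_0>1$. It is then finite and positive on $(1,s_0)$, and by monotonicity it is differentiable at some $s$ in that interval. At any point where a limit $\gamma$ is finite, positive and differentiable, (\ref{F}) gives
\begin{equation}
\label{Fq}
F(q)=q-(\nu+4\pi^2\lambda^2)q^2+o(q^2),\qquad\nu=-s\gamma'(s)/\gamma(s).
\end{equation}
So $\nu$ depends on neither $\gamma$ nor $s$, and $F(q)\ge q-Cq^2$ for small $q$.

To integrate (\ref{Fq}) we must exclude jumps and singular parts. Take any $\gamma$ and any $s$ with $0<\gamma(s)<\infty$. By monotonicity the integrand of (\ref{F}) is at most $1+Cq$. On the right half of the interval it is also at most $(1+Cq)\gamma(s+sq/2)/\gamma(s)$, and on the left half at most $(1+Cq)\gamma(s)/\gamma(s-sq/2)$. The lower bound on $F$ then forces
\[
\frac{\gamma(s+sq/2)}{\gamma(s)}\ge1-Cq,\qquad\frac{\gamma(s)}{\gamma(s-sq/2)}\ge1-Cq
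\]
for small $q$, uniformly in $\gamma$ and $s$. Starting from $s=1$, we conclude that every $\gamma$ is finite and positive on $(0,\infty)$ and that $\ln\gamma$ is locally Lipschitz. By (\ref{Fq}), $s\gamma'/\gamma=-\nu$ almost everywhere, so $\gamma(k)=k^{-\nu}$. All subsequential limits agree, and monotonicity makes the convergence of $\gamma_n$ locally uniform. Thus $G$ has the finite index $\nu$, and we have seen that $\nu\ge-1$.

In the remaining case every $\gamma$ vanishes on $(1,\infty)$, so $G$ has index $\infty$. For $w=1$ the rescaled kernels $A$ and $B$ are the sums (\ref{sums}) with $a=b=1$ and with $\gamma_n(m/n)$ multiplied by $e^{-\tau m^2}$. By (\ref{potter}) the first is bounded in $C^\infty_{\rm loc}$ and the second tends to zero as a distribution. Each term of the Qdet contains equally many factors $A$ and $B$, so only $\det[S(r_j-r_k)]$ survives. This proves (III).

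We finally read off the fluctuation measures, for finite $\nu$. The limiting form factor, at time $0<\theta<\frac12$ in units of the Heisenberg time, is
\begin{equation}
K(\theta)=\theta+\frac12\int_{1-2\theta}^1\Big(\frac k{k+2\theta}\Big)^{\nu}e^{-8\pi^2\lambda^2\theta(k+\theta)}dk .
\end{equation}
Expanding at $\theta=0$ gives
\begin{equation}
\ln\Big[\frac{K(\theta)}\theta-1\Big]=-2(\nu+4\pi^2\lambda^2)\,\theta-\frac43\,\nu\,\theta^3+O(\theta^4).
\end{equation}
The two-level function therefore determines both $\nu$ and $\lambda$. In particular, no member with $\nu\ne\pm1$ coincides with an OE-UE or SE-UE crossover at any value of the transition parameter. Since $K(\theta)\sim2\theta$, the number variance of $L$ levels is asymptotic to $(2/\pi^2)\ln L$, as in the OE, for all finite $\nu$ and $\lambda$.

At short range the members differ strongly. We have $\boldsymbol{R}_2=1-S^2+A_\nu B_\nu$, and at $\lambda=0$ we have $A_\nu\sim-\pi^{\nu+1}r/(\nu+2)$ as $r\downarrow0$. For $-1<\nu<2$, extending the integral for $B_\nu$ down to $k=0$ gives $B_\nu=-r^{\nu-1}/[2\Gamma(\nu)\sin(\pi\nu/2)]+O(r)$. For $\nu=2$ we have $B_\nu\sim-(r/\pi)\ln(1/r)$, and for $\nu>2$ we have $B_\nu\sim-\pi^{1-\nu}r/(\nu-2)$. Hence, at $\lambda=0$,
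\begin{equation}
\boldsymbol{R}_2(r)\sim\begin{cases}
\dfrac{\pi^{\nu+1}}{2(\nu+2)\Gamma(\nu)\sin(\pi\nu/2)}\;r^\nu&(-1<\nu<2),\\[3mm]
\dfrac{\pi^2}4\,r^2\ln(1/r)&(\nu=2),\\[3mm]
\dfrac{\pi^2}3\,\dfrac{\nu^2-1}{\nu^2-4}\;r^2&(\nu>2).
\end{cases}
\end{equation}
For $\nu=1$ this is the OE value $\pi^2r/6$. For $\nu=0$ it is $1/2$; in that case Cauchy's determinant identifies (\ref{Gnu}) with the superposition of two independent UE. For $\nu<0$ the levels attract, and at $\nu=-1$ they merge into Kramers pairs. For $\lambda>0$ both $A_\nu$ and $B_\nu$ have negative slope at the origin, so $\boldsymbol{R}_2\sim cr^2$ with $c>\pi^2/3$. By (III), no limit has stronger repulsion than the UE law $\pi^2r^2/3$.

In summary, the two universal crossovers of \cite{KP} lie on a half-line $\nu\ge-1$ of such crossovers, with the SE-UE crossover as its endpoint. For fixed admissible kernels on the circle, this half-line and the UE exhaust the limits at uniform density. The kernel must be fixed, since $N$-dependent kernels give further limits \cite{SS}. Convergence must also be assumed in (III): inserting the factor $2+\cos\ln u$ in (\ref{mix}) gives an admissible kernel with no index. By (\ref{line}), the power kernels with $-1<\nu<2$ also give nonnegative initial densities for the Gaussian, Laguerre and Jacobi weights, whenever these are normalizable. Our large-$N$ proof requires a level density without edges and does not cover those weights.

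\end{document}
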